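# Epi-convergence of stochastic programs from a single sequence of test functions

Claude

*Autonomous unpublished manuscript*

**Summary.** Pennanen and Koivu proved that the expectations of an extended real-valued integrand epi-converge under weak convergence of the probability measures. They assume a local lower bound uniform in the random variable, almost sure joint lower semicontinuity, and, at each feasible point, an approximating sequence along which the integrands are uniformly integrable and almost surely converge continuously. We give a short, self-contained proof under the same assumptions. Both epi-limit inequalities come from one explicit sequence of bounded continuous functions, the definition of weak convergence, and a single use of monotone convergence. The metric spaces need not be complete or separable.

*Mathematics Subject Classification:* 90C15, 49J45, 60B10

## 1 Introduction

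Let $X$ and $\Xi$ be metric spaces, and let $f:X\times\Xi\to[-\infty,\infty]$ be Borel measurable in its second argument. A Borel probability measure $P$ on $\Xi$ determines the stochastic program

$$(SP)\qquad \underset{x\in X}{\text{minimize}}\quad E^Pf(x):=\int_\Xi f(x,\xi)\,P(d\xi).$$

As in [9], a non-integrable function is assigned the integral $+\infty$. This agrees with the usual integral for functions bounded from below. In computations, the true measure $P^0$ is replaced by measures $P^\nu$ converging weakly to it, such as quadrature rules. The main theorem of Pennanen and Koivu [9, Theorem 9], stated as Theorem 2 below, gives conditions under which $E^{P^\nu}f$ then epi-converges to $E^{P^0}f$.

Their proof treats the two halves of epi-convergence with different tools. The lower bound adapts an argument of Artstein and Wets [1] and uses Beer's approximation of semicontinuous functions [2]. The upper bound uses a separate convergence theorem for integrals [9, Theorem 8], which rests on the extended continuous mapping theorem [3, Theorem 5.5].

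Feinberg, Kasyanov and Royset [5, Theorems 3.3 and 3.7] later obtained more general results by deriving both halves from Fatou's lemma for weakly convergent measures. That lemma goes back to Serfozo [12] and Schäl [11], and it was extended to uniformly integrable negative parts in [4]. The simplest earlier proof of Theorem 2 that we know combines this reduction with the proof of the lemma by Feinberg, Kasyanov and Zadoianchuk [6, Theorem 1.1]. Their proof passes through semicontinuous envelopes, the portmanteau theorem for semicontinuous functions, and a truncation argument. One can instead quote Skorokhod's representation theorem and apply the classical Fatou lemma, but this moves the work into the construction of the coupling.

The proof given here replaces these intermediate steps by one formula, (2) below. It takes a tail infimum, regularizes and truncates at the same time, with one index governing all three operations. The resulting functions are bounded and continuous, so the definition of weak convergence applies to them directly.

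The ingredients are known. The tail infimum comes from the classical proof of Fatou's lemma and is used in [6]. The regularization is the Pasch–Hausdorff envelope [10, Example 9.11], whose relation to lower epi-limits appears in Hess [7] and [5, formula (5)]. Truncated Lipschitz minorants of a fixed integrand are used in [9]. Our contribution is to combine these operations before integrating, which shortens the proof. We claim no new inequality.

Section 2 constructs the test functions and proves the Fatou inequality with them. Section 3 deduces the theorem.

## 2 Constructing continuous minorants

We write $P^\nu\to P^0$ for weak convergence, that is, $E^{P^\nu}g\to E^{P^0}g$ for every bounded continuous $g:\Xi\to\mathbb R$. The metric on $\Xi$ is denoted by $d$. For functions $F^\nu$ on a metric space, the *lower* and *upper epi-limits* are

$$(\operatorname{e-liminf}F^\nu)(z)=\inf_{z^\nu\to z}\liminf_{\nu\to\infty}F^\nu(z^\nu),\qquad(\operatorname{e-limsup}F^\nu)(z)=\inf_{z^\nu\to z}\limsup_{\nu\to\infty}F^\nu(z^\nu).$$

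The sequence *epi-converges* to $F$ when both equal $F$.

The following statement is the Fatou lemma of [12, 11, 6]. We prove it from the definitions.

**Lemma 1** *Let $P^\nu\to P^0$, and let $\varphi^\nu:\Xi\to[0,\infty]$, $\nu=0,1,2,\dots$, be measurable functions with $\operatorname{e-liminf}\varphi^\nu\ge\varphi^0$ $P^0$-a.s. Then*

$$\liminf_{\nu\to\infty}E^{P^\nu}\varphi^\nu\ge E^{P^0}\varphi^0. \tag{1}$$

*Proof.* For $k=1,2,\dots$, put

$$g_k(\xi)=\min\Big\{k,\ \inf_{\nu\ge k,\ \eta\in\Xi}\big[\varphi^\nu(\eta)+k\,d(\xi,\eta)\big]\Big\}. \tag{2}$$

Terms with $\varphi^\nu(\eta)=\infty$ can be omitted, so $g_k$ is an infimum of nonnegative $k$-Lipschitz functions, one of which is the constant $k$. It is therefore bounded and continuous. Taking $\eta=\xi$ shows that $g_k\le\varphi^\nu$ for $\nu\ge k$. The functions $g_k$ increase with $k$; let $g$ be their limit.

Suppose that $g(\xi)<t<\infty$. By (2), for every $k>t$ there are $\nu\ge k$ and $\eta$ with

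$$\varphi^\nu(\eta)<t\quad\text{and}\quad d(\xi,\eta)<t/k.$$

Choosing each $k$ larger than the preceding $\nu$, we obtain indices $\nu_1<\nu_2<\cdots$ and points $\xi^{\nu_j}\to\xi$ with $\varphi^{\nu_j}(\xi^{\nu_j})<t$. Setting $\xi^\nu=\xi$ for the remaining indices gives $(\operatorname{e-liminf}\varphi^\nu)(\xi)\le t$. Hence $g\ge\operatorname{e-liminf}\varphi^\nu$, and so $g\ge\varphi^0$ $P^0$-a.s.

Weak convergence for fixed $k$, followed by monotone convergence as $k\to\infty$, now gives

$$\liminf_{\nu\to\infty}E^{P^\nu}\varphi^\nu\ \ge\ \lim_{\nu\to\infty}E^{P^\nu}g_k\ =\ E^{P^0}g_k\ \nearrow\ E^{P^0}g\ \ge\ E^{P^0}\varphi^0.\qquad\square$$

In [6], the minorants are the lower semicontinuous envelopes of $\inf_{\nu\ge k}\varphi^\nu$. The definition of weak convergence does not apply to them, so the portmanteau inequality is quoted, and its proof contains a further limit under the integral sign. The case of unbounded $\varphi^\nu$ is then reached by truncation and the classical Fatou lemma. Formula (2) replaces these three nested limits by one and requires no facts about semicontinuous functions.

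## 3 Epi-convergence of the expectation functions

Let $\operatorname{dom}F=\{x\mid F(x)<\infty\}$ and $t^+=\max\{t,0\}$. The *lower closure* of $f$ is taken jointly in both variables:

$$(\operatorname{cl}f)(x,\xi)=\inf_{(x^\nu,\xi^\nu)\to(x,\xi)}\ \liminf_{\nu\to\infty}f(x^\nu,\xi^\nu).$$

Functions $h^\nu$ *converge continuously* to $h^0$ at $\xi$ if $h^\nu(\xi^\nu)\to h^0(\xi)$ for every sequence $\xi^\nu\to\xi$.

The next result is [9, Theorem 9]. Its third condition, which is given there by reference to [9, Theorem 8], is written out in full.

**Theorem 2 (Pennanen and Koivu)** *Let $P^\nu\to P^0$. Suppose that every $x\in X$ satisfies*

1. *$f$ is bounded from below on $N\times\Xi$ for some open neighborhood $N$ of $x$;*
2. *$(\operatorname{cl}f)(x,\xi)=f(x,\xi)$ for $P^0$-almost every $\xi$.*

*Then*

$$\operatorname{e-liminf}E^{P^\nu}f\ge E^{P^0}f.$$

*Independently of conditions 1 and 2, suppose that every $x\in\operatorname{dom}E^{P^0}f$ satisfies*

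3. *there are points $x^\nu\to x$ such that $h^\nu:=f(x^\nu,\cdot)$ converges continuously to $h^0:=f(x,\cdot)$ at $P^0$-almost every point, and every $\epsilon>0$ admits a measurable set $K\subset\Xi$ and a number $b\in\mathbb R$ with*

$$|h^\nu|\le b\quad P^\nu\text{-a.s. on }K,\qquad\int_{\Xi\setminus K}|h^\nu|\,dP^\nu<\epsilon,\qquad\nu=0,1,2,\dots \tag{3}$$

*Then*

$$\operatorname{e-limsup}E^{P^\nu}f\le E^{P^0}f.$$

*Proof.* For the lower bound, let $x^\nu\to x=:x^0$, and use condition 1 to choose $N\ni x$ and $c\in\mathbb R$ with $f+c\ge0$ on $N\times\Xi$. After discarding finitely many terms, all $x^\nu$ lie in $N$. The functions $\varphi^\nu=f(x^\nu,\cdot)+c$ are then nonnegative, and condition 2 gives

$$\operatorname{e-liminf}\varphi^\nu\ge(\operatorname{cl}f)(x,\cdot)+c=\varphi^0\quad P^0\text{-a.s.}$$

Subtracting $c$ from both sides of (1), we obtain

$$\liminf_{\nu\to\infty}E^{P^\nu}f(x^\nu)\ge E^{P^0}f(x). \tag{4}$$

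This holds for every sequence $x^\nu\to x$, which proves the lower bound.

For the upper bound, there is nothing to prove outside $\operatorname{dom}E^{P^0}f$. Fix $x$ in this set and $\epsilon>0$, and take $x^\nu$, $h^\nu$, $K$ and $b$ from condition 3. We may assume that $b\ge0$. By (3), each $h^\nu$ is $P^\nu$-integrable. The nonnegative functions $\varphi^\nu=(b-h^\nu)^+$ converge continuously to $\varphi^0$ at $P^0$-almost every point, so Lemma 1 applies to them. Moreover,

$$h^\nu+\varphi^\nu=\max\{h^\nu,b\}\le b+|h^\nu|\,1_{\Xi\setminus K}\quad P^\nu\text{-a.s.}$$

Integrating, and using in turn (3), (1) and $\varphi^0\ge b-h^0$, we get

$$\limsup_{\nu\to\infty}E^{P^\nu}h^\nu\ \le\ b+\epsilon-\liminf_{\nu\to\infty}E^{P^\nu}\varphi^\nu\ \le\ b+\epsilon-E^{P^0}\varphi^0\ \le\ E^{P^0}h^0+\epsilon.$$

The sequence $x^\nu$ does not depend on $\epsilon$, so

$$\limsup_{\nu\to\infty}E^{P^\nu}f(x^\nu)\le E^{P^0}f(x). \tag{5}$$

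This proves the upper bound. $\square$

The only convergence theorem used in Lemma 1 and Theorem 2 is the monotone convergence theorem. The completeness and separability of $X$ and $\Xi$ assumed in [9] play no part. The auxiliary result [9, Theorem 8] is a by-product: the argument for (5) uses only (3) and continuous convergence, so it applies to both $h^\nu$ and $-h^\nu$ and gives $E^{P^\nu}h^\nu\to E^{P^0}h^0$.

We also recover [9, Corollary 10], the form applied to the portfolio models of that paper, including the mean-variance model of Markowitz [8].

**Corollary 3** *Let $P^\nu\to P^0$, and let $f$ be lower semicontinuous and satisfy condition 1 at every $x\in X$. Suppose that, for each $x\in\operatorname{dom}E^{P^0}f$, the function $f(x,\cdot)$ is bounded on $\Xi$ and continuous at $P^0$-almost every point. Then $E^{P^\nu}f$ converges to $E^{P^0}f$ both pointwise and in the sense of epi-convergence.*

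*Proof.* Condition 2 holds because $\operatorname{cl}f=f$. Condition 3 holds with $x^\nu=x$, $K=\Xi$ and $b=\sup|f(x,\cdot)|$. Theorem 2 gives epi-convergence. Pointwise convergence follows from (4) and (5) with $x^\nu=x$, where (4) alone suffices if $E^{P^0}f(x)=\infty$. $\square$
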